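# Convex Envelopes of Deep Polynomial Kolmogorov–Arnold Chains via Critical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations of polynomial Kolmogorov–Arnold Networks are assembled from the envelopes of individual edges, and they lose strength as edges are composed. Convexifying a whole chain of edges avoids this loss, but a chain of $L$ edges of degree $n$ has degree $n^L$. We show that its convex envelope nevertheless has only $O(Ln)$ bitangents, and that this order is attained for every $n\ge3$. More generally, the envelope of a real polynomial with $q$ distinct complex critical values has $O(q)$ bitangents, whatever its degree. The proof rests on a bound of the same order for the number of inflection points on a monotone arc. We also compute supporting lines of the envelope to accuracy $\epsilon$ in time polynomial in the size of the chain and $\log(1/\epsilon)$. For networks of width two, the number of bitangents can already be exponential in the depth.

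## 1 Introduction

Global optimization methods obtain their bounds from convex underestimators, of which the convex envelope is the strongest. Li, Ovalle, Poczos, Laird, Grossmann and Peña [1] compute the envelope of a univariate polynomial by a Continuous Graham Scan, which lists the intervals of convexity and joins them by bitangents. Applying the scan to every edge of a Kolmogorov–Arnold Network [2] with polynomial edges (a PKAN), they obtain a relaxation of the network.

This relaxation can be far from the envelope even for a PKAN of width one,
$$F=p_L\circ\cdots\circ p_1,\qquad 1\le\deg p_k\le n,$$
which we call a *chain*. On $[0,1]$, take $m$ edges $2x-x^2$ followed by $m$ edges $x^2$, so that $F(x)=(1-(1-x)^N)^N$ with $N=2^m$. Relaxing edge by edge gives the underestimator $x^N$, which tends to $0$ on $[0,1)$. The envelope of $F$ tends to $x$. One would therefore like to convexify the chain as a whole, although it may have exponentially many intervals of convexity. We ask how many bitangents survive in its envelope, and whether the envelope can be computed without visiting all these intervals.

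Existing techniques do not answer these questions. The exact methods of [1, 4] have cost polynomial in the degree, and hence exponential in $L$. Factorable relaxations [3] are cheap but inexact. Carrasco and Muñoz [5] obtain exact envelopes for one activation composed with an affine map. For univariate polynomials given by general arithmetic circuits, deciding the existence of a real root is NP-hard [6].

The closest results on the shape of a composition come from dynamics. If all edges have only real critical points, the Schwarzian derivative argument of Singer [7] allows at most one inflection point between consecutive critical points. This does not cover increasing cubics such as $x^3+x$. Fatou's theorem that every attracting fixed point attracts a critical value [8], used for counting zeros by Khavinson and Świątek [9], limits the crossings of a monotone arc with one fixed line. Bitangents, however, all lie on different lines. We know of no earlier bound for general chains that is subexponential in $L$.

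We show that the size of the envelope is controlled by the number $q$ of distinct complex critical values, which is subadditive under composition. A real polynomial has $O(q)$ inflection points on any interval free of critical points (Theorem 6), and its envelope has $O(q)$ bitangents (Theorem 7). For chains with $n\ge 3$, the maximum number of bitangents is therefore $\Theta(Ln)$, the lower bound being Theorem 10. We also give an algorithm whose running time is polynomial in the depth and in the number of bits requested (Theorem 13).

Section 2 fixes assumptions and notation. Section 3 counts inflection points. Section 4 derives the bounds on bitangents and the algorithm, and Section 5 concludes.

## 2 Background

### 2.1 Assumptions

Unless stated otherwise, $F$ is a real polynomial of degree at least two and $\mathcal I=[a,b]$ is a compact interval. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

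In Section 4.3 we assume in addition that the data are rational, that each edge is given by its full list of coefficients and maps $[-1,1]$ into itself, and that $\mathcal I\subseteq[-1,1]$. This normalization amounts to rescaling the variables by their propagated bounds. Time is measured in bit operations.

### 2.2 Notation

**(1) Envelopes.** We write $e=e_{\mathcal I}F$ for the convex envelope of $F$ on $\mathcal I$. A *bitangent* is a maximal nondegenerate interval on which $e$ is affine, and $B_{\mathcal I}(F)$ is the number of bitangents. We use the following standard facts, valid for continuous $F$.

- We have $e=F$ at both ends of a bitangent, and every point with $e<F$ is interior to a bitangent.
- If $e=F$ at an interior point of $\mathcal I$ near which $F$ is smooth, then $e'=F'$ and $F''\ge0$ there.
- The functions $e$ and $F$ have the same conjugate $F^*(s)=\max_{x\in\mathcal I}(sx-F(x))$.

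**(2) Critical values.** We set $V=V(F)=\{F(z):z\in\mathbb C,\ F'(z)=0\}$ and $q=|V|$. The map $F$ is a covering over $\mathbb C\setminus V$.

**(3) Univalent functions.** We write $D(w,R)$ for an open disc and $\mathbb H$ for the upper half-plane. If $f$ is univalent (holomorphic and injective) on $D(w,R)$ and $|\zeta|=\theta R<R$, the theorems of Bieberbach and Koebe [13, Ch. 2] give
$$|f''(w)|\le\frac{4|f'(w)|}{R},\qquad \frac{\theta}{(1+\theta)^2}\le\frac{|f(w+\zeta)-f(w)|}{R\,|f'(w)|}\le\frac{\theta}{(1-\theta)^2}.\tag{1}$$

**(4) Branches.** A *branch of $F^{-1}$ at $w$* is a holomorphic germ $f$ at $w$ with $F\circ f=\mathrm{id}$. It is determined by the value $f(w)$. Its *radius* $R$ is its radius of convergence. The branch is univalent on $D(w,R)$, and $R<\infty$ because $F$ is not affine. It has a singular point $v$ with $|v-w|=R$, and necessarily $v\in V$. Its re-expansion at $t\in D(w,R)$ has a radius $R_t$ satisfying
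$$R-|t-w|\le R_t\le|t-v|\le R+|t-w|.\tag{2}$$

### 2.3 Motivation: Records and Critical Values

By the chain rule, every critical value of a chain has the form $p_L\circ\cdots\circ p_k(z)$ with $p_k'(z)=0$. Hence
$$q\le L(n-1).\tag{3}$$

Call $x\in(a,b]$ a *record* if $F(x)<F(y)$ for all $y\in[a,x)$. Apart from $a$, the strictly decreasing part of the envelope touches $F$ only at records. The records form few arcs.

**Lemma 1.** *Let $E$ be the set of records $x<b$ with $F'(x)<0$. Then $E$ is open, and $F$ is strictly decreasing on $E$. The right endpoint of each component is $b$ or a critical point of $F$. There are at most $q+1$ components.*

*Proof.* By definition, $F$ is strictly decreasing on the set of records. If $x\in E$, then $F'<0$ on some interval $[x-\delta,x+\delta]$, and $\min_{[a,x-\delta]}F>F(x)$. So nearby points belong to $E$. The right endpoint of a component is a record outside $E$, and is therefore $b$ or a critical point. Distinct records have distinct values, so at most $q$ records are critical points. ∎

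A single monotone arc can carry many bitangents, and each bitangent with both ends on the arc encloses an inflection point. The main difficulty is to count these inflection points.

## 3 Inflection Points and Critical Values

The argument has three components.

1. An inverse branch can be nearly affine only at $O(q)$ positions and scales. We record them in a function $\tau$ on $\mathbb R$ with integral $O(q)$.
2. A branch with $N$ inflection points is exponentially close to affine. We show that this forces $\tau$ to have mass of order at least $N$ nearby.
3. We sum over a family of branches.

### 3.1 Locating Nearly Affine Branches

We begin with a classical consequence of the argument principle.

**Lemma 2.** *Let $\Gamma$ be a circle or the boundary of a square. Let $f$ be holomorphic near $\Gamma$, with $F\circ f=\mathrm{id}$. Then $F$ maps the interior of the Jordan curve $f(\Gamma)$ conformally onto the interior of $\Gamma$, and the inverse map has boundary values $f$.*

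*Proof.* The map $F$ sends $f(\Gamma)$ bijectively onto $\Gamma$. By the argument principle, each point inside $\Gamma$ has exactly one preimage inside $f(\Gamma)$, and points outside $\Gamma$ have none. Points of $\Gamma$ have none because $F$ is open. So $F$ is a continuous bijection between the two compact regions. ∎

Put $K=e^{2\pi}$. Call a pair $(w,R)$ *crowded* if there are $v,v'\in V$ with
$$|v-w|=R\qquad\text{and}\qquad R/K<|v-v'|<KR.$$
The next proof uses a logarithmic change of variable, in the manner of Eremenko and Lyubich [10].

**Lemma 3.** *If a branch $f$ at $w$ has radius $R$ and $R|f''(w)|\le|f'(w)|/3$, then $(w,R)$ is crowded.*

*Proof.* Let $v$ be a singular point of $f$. Suppose that the annulus $A=\{t:R/K<|t-v|<KR\}$ misses $V$. Then
$$g(\zeta)=f\bigl(v+(w-v)e^\zeta\bigr)$$
continues holomorphically to the strip $|\operatorname{Re}\zeta|<2\pi$. We have
$$\left|\frac{g''(0)}{g'(0)}\right|=\left|1+(w-v)\frac{f''(w)}{f'(w)}\right|\ge\frac23>\frac4{2\pi}.$$
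By (1), $g$ takes the same value at two points of $D(0,2\pi)$. Applying $F$ shows that these points differ by $\pm2\pi i$. By uniqueness of lifts, $g$ is $2\pi i$-periodic, so the germ $f$ continues to a single-valued function on $A$.

Lemma 2, applied to the circle $|t-v|=2R$, gives an inverse of $F$ on $D(v,2R)$. Again by uniqueness of lifts, this inverse agrees with the continuation on $A\cap D(v,2R)$. It therefore agrees with $f$ near $w$, and hence on $D(w,R)\cap D(v,2R)$. So $v$ is not singular, a contradiction. ∎

To list the crowded pairs, we use the farthest-point ordering of Gonzalez [11]. Enumerate $V=\{v_1,\dots,v_q\}$ so that each $v_j$ with $j\ge2$ is as far as possible from $\{v_1,\dots,v_{j-1}\}$, and call this distance $r_j$. With $K_1=3K+4$, define
$$\rho=\sum_{j=2}^q r_j^{-2}\,\mathbf 1_{\overline{D(v_j,K_1r_j)}},\qquad \mathcal P(w)=\frac1{2\pi}\int_{\mathbb H}\log\left|\frac{w-\bar z}{w-z}\right|\rho(z)\,dA(z).$$
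The Green potential $\mathcal P$ is continuous and nonnegative on $\mathbb H$, and $\Delta\mathcal P=-\rho$ there in the sense of distributions. Finally, define the lower semicontinuous function
$$\tau(t)=\sup_{y>0,\ \pm}\ \frac{\mathcal P(t\pm y+iy)}{y},\qquad t\in\mathbb R.$$

**Lemma 4.**

*(a) For every crowded pair $(w,R)$ there is $j\ge2$ with $R/K_1\le r_j\le K_1R$ and $|w-v_j|\le K_1r_j$. In particular, $R^{-2}\le K_1^2\rho(w)$.*

*(b) We have $\int_{\mathbb R}\tau\le Cq$.*

*Proof.* (a) Take $v,v'$ from the definition and put $\delta=|v-v'|$. Let $m$ be the least index such that every point of $V$ is within $\delta/3$ of $\{v_1,\dots,v_m\}$. Then $r_j>\delta/3$ for $2\le j\le m$. The points $v$ and $v'$ are within $\delta/3$ of two distinct members of this set, with indices $i<j$, say. Hence
$$\delta/3<r_j\le|v_i-v_j|\le5\delta/3,\qquad |w-v_j|\le R+4\delta/3.$$
Since $R/K<\delta<KR$, the claim follows.

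(b) We have $\int\rho\,dA\le\pi K_1^2q$. So it suffices to bound, uniformly in $z\in\mathbb H$ and for either sign, the integral of
$$k_z(t)=\sup_{y>0}\frac1{2y}\log\left(1+\frac{4y\operatorname{Im}z}{|t\pm y+iy-z|^2}\right).$$
By translation and scaling, this integral does not depend on $z$. Take $z=i$. The distance in the denominator is at least $d=|t\pm1|/\sqrt2$. For $y\le1/2$ it is also at least $1/2$, so the expression is at most $2/\max(d,1/2)^2$. For $y\ge1/2$ the expression is at most $\log(1+2/d^2)$, since $y^{-1}\log(1+4y/d^2)$ decreases in $y$. Both bounds are integrable in $t$. ∎

### 3.2 Branches with Many Inflection Points

The following lemma is the central step. We continue the branch for as long as it stays close to its tangent map. The resulting region lies on a single sheet and cannot surround a singular point, so the closeness must be lost at a nearby boundary. The potential $\mathcal P$ limits how fast this can happen.

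**Lemma 5.** *There are absolute constants $N_0$ and $c_0>0$ with the following property. Let $x\in\mathbb R$ with $F'(x)\ne0$. Let $\varphi$ be the branch at $w_0=F(x)$ with value $x$, and let $R_0$ be its radius. If $\varphi''$ has $N\ge N_0$ zeros in $\overline{D(w_0,R_0/2)}$, then*
$$\bigl|\{t\in[w_0-3R_0,\,w_0+3R_0]:\ \tau(t)\ge c_0N/R_0\}\bigr|\ge R_0 .$$

*Proof.* **Step 1: Normalization.** Put $\ell(z)=w_0+F'(x)(z-x)$, $G=F\circ\ell^{-1}$ and $f_0=\ell\circ\varphi$. Then $G$ is a real polynomial with $V(G)=V$ and $G(w_0)=w_0$. In the rest of the proof, branches are branches of $G^{-1}$.

We have $f_0(w_0)=w_0$ and $f_0'(w_0)=1$. By (1) and Cauchy's estimate, $|f_0''|\le C/R_0$ on $D(w_0,3R_0/4)$. A Blaschke factor of this disc whose zero lies in $\overline{D(w_0,R_0/2)}$ has modulus at most $12/13$ on the smaller disc. Factoring out the $N$ zeros and integrating twice gives
$$|f_0(t)-t|\le C(12/13)^NR_0\qquad\text{for }|t-w_0|\le R_0/2.\tag{4}$$

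**Step 2: Flat branches.** For a branch $f$ at $w$ with radius $R$, put
$$\sigma(f)=R^{-1}\max_{|t-w|\le R/4}|f(t)-t|.$$
Call $f$ *flat* if $\sigma(f)<1/100$. Cauchy's estimates give $|f'(w)-1|\le4\sigma(f)$ and $R|f''(w)|\le32\sigma(f)$. So if $f$ is flat, Lemma 3 shows that $(w,R)$ is crowded. Rouché's theorem also gives
$$f(D(w,R/4))\supseteq D(w,R/5).\tag{5}$$

There is at most one flat branch at each point. Indeed, let $f_1,f_2$ be flat at $w$, with radii $R_1\le R_2$. By (5), $f_1(w)=f_2(t)$ for some $t$. Applying $G$ gives $t=w$, so $f_1=f_2$.

By (2), re-expansions of a flat branch at sufficiently close points are flat. Thus the set $\mathcal G$ of points carrying a flat branch is open, and these branches glue to one holomorphic function $f$ on $\mathcal G$. Their radius $R(w)$ is continuous. Put $\psi=f-\mathrm{id}$, so that $|\psi'|\le1$ on $\mathcal G$.

Suppose that $w\in\mathcal G$ and $|w-w_0|<R(w)/5$. By (5), the flat branch at $w$ takes the value $w_0$, necessarily at the point $G(w_0)=w_0$. Its re-expansion there is $f_0$, so $R_0\ge4R(w)/5$. Consequently
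$$R(w)\le\max\{5R_0/4,\ 5|w-w_0|\}\qquad\text{for all }w\in\mathcal G.\tag{6}$$

**Claim.** *There is an absolute $\eta\in(0,1/100)$ with the following property. Suppose that a flat branch $g$ at $w$, of radius $R$, satisfies $|g(t)-t|\le2\eta R$ along a path from $w$ to the circle $|t-w|=R/20$. Then $\sigma(g)\le1/200$.*

To prove the claim, rescale source and target so that $w=0$ and $R=1$. By (1), the rescaled flat branches of all polynomials are locally uniformly bounded on the unit disc. A sequence of counterexamples with $\eta\to0$ would therefore have a locally uniformly convergent subsequence. The limit has a fixed point on every circle $|t|=r\le1/20$, so it is the identity. This contradicts $\sigma>1/200$.

**Step 3: The region $\Omega$.** Take $N_0$ large. By (2) and (4), the open set $\{w\in\mathcal G:|\psi(w)|<\eta R(w)\}$ contains $D_0=D(w_0,R_0/8)$, and $f=f_0$ on $D_0$. Let $\Omega$ be the component containing $D_0$. It is symmetric about the real axis.

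Let $w\in\Omega$. The disc $D(w,R(w)/20)$ cannot contain $D_0$, since by (6) its radius would then be at most $R_0/16$. So a path in $\Omega$ joins $w$ to the boundary of this disc, and we stop the path when it first gets there. Along it, $f$ agrees with the power series of the flat branch at $w$, and $R(t)\le2R(w)$ by (2). The claim now shows that $\sigma\le1/200$ throughout $\Omega$.

By Lemma 4(a), $R(w)\ge\min_jr_j/K_1>0$ on $\mathcal G$. Hence, if points $w_k\in\Omega$ converge to $w$, then $|w_k-w|/R(w_k)\to0$. The rescaled flat branches are locally equicontinuous, so the branch at $w_k$, re-expanded at $w$, has $\sigma\le1/200+o(1)$. It follows that
$$\overline\Omega\subset\mathcal G,\qquad\text{and}\qquad|\psi|=\eta R\ \text{ on }\partial\Omega.\tag{7}$$

For $2R_0\le r\le3R_0$, consider the square contour
$$\Gamma_r=\{w:|\operatorname{Re}w-w_0|+|\operatorname{Im}w|=r\}.$$
We show that
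$$\Gamma_r\not\subset\Omega.\tag{8}$$
Otherwise (6) gives $|\psi|<15\eta R_0<R_0$ on $\Gamma_r$. Since $\Gamma_r$ has distance at least $\sqrt2R_0$ from $w_0$, the curve $f(\Gamma_r)$ winds around $w_0$. By Lemma 2, $G$ then has an inverse on the interior of $\Gamma_r$ that sends $G(w_0)=w_0$ to $w_0$. This inverse extends $f_0$ to $D(w_0,\sqrt2R_0)$, contrary to the definition of $R_0$.

**Step 4: A superharmonic function.** Fix a smooth convex function $\Theta$ with $\Theta(s)=0$ for $s\le1$ and $\Theta(s)=s-2$ for $s\ge3$. Define
$$U=\Theta\left(\log\frac{\eta R}{|\psi|}\right)\ \text{ on }\Omega,\qquad U=0\ \text{ elsewhere}.$$
By (7), $U$ vanishes near every point outside $\Omega$. It is continuous with values in $[0,\infty]$. We show that $W=U+C_1\mathcal P$ is superharmonic on $\mathbb H$ for an absolute constant $C_1$.

The local mean-value inequality is clear outside $\Omega$ and at the zeros of $\psi$. Let $w_1\in\Omega\cap\mathbb H$ with $\psi(w_1)\ne0$, and let $v$ be a singular point of the flat branch at $w_1$. The function
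$$h(w)=\log\frac{\eta|w-v|}{|\psi(w)|}$$
is harmonic near $w_1$. By (2), $R(w)\le|w-v|$ near $w_1$, with equality at $w_1$. Hence $U\le\Theta(h)$ near $w_1$, with equality at $w_1$.

Wherever $\Theta''(h)\ne0$, we have $|\psi(w)|\ge e^{-3}\eta R(w)$, and so
$$|\nabla h|\le\frac1{|w-v|}+\frac{|\psi'|}{|\psi|}\le\frac C{R(w)}.$$
Since $(w,R(w))$ is crowded, Lemma 4(a) gives
$$\Delta\,\Theta(h)=\Theta''(h)|\nabla h|^2\le C_1\rho\qquad\text{near }w_1.$$
Thus $\Theta(h)+C_1\mathcal P$ is superharmonic near $w_1$, lies above $W$, and equals $W$ at $w_1$. This proves the mean-value inequality for $W$ at $w_1$.

**Step 5: Comparison.** By (4), $U\ge cN$ on $D_0$ when $N_0$ is large. Let $\omega$ be the harmonic measure in $\mathbb H$ of the interval $D_0\cap\mathbb R$. Since $W\ge0$, the extended minimum principle [14, §3.6] gives $W\ge cN\omega$. Estimating the Poisson kernel, we obtain
$$W(w)\ge cN\,\frac{\operatorname{Im}w}{R_0}\qquad\text{for }w\in\mathbb H,\ |w-w_0|\le3R_0.$$

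Fix $r\in[2R_0,3R_0]$. By (8) and symmetry, $U$ vanishes at some point $w\in\Gamma_r$ with $y=\operatorname{Im}w>0$. There $\mathcal P(w)/y\ge c_0N/R_0$. This point is either $(w_0-r)+y+iy$ or $(w_0+r)-y+iy$. Therefore
$$\max\{\tau(w_0-r),\ \tau(w_0+r)\}\ge c_0N/R_0 .$$
Letting $r$ range over $[2R_0,3R_0]$ proves the lemma. ∎

### 3.3 Counting Inflection Points

The function $\tau$ depends only on $V$. We can therefore use it for several arcs at once.

**Theorem 6.** *Let $J_1,\dots,J_m$ be bounded open intervals on which $F'\ne0$. Assume one of the following.*

1. *$m=1$.*
2. *The images $F(J_i)$ are pairwise disjoint, and each $J_i$ has an endpoint $c_i$ with $F'(c_i)=0$ and $F(c_i)=\inf F(J_i)$.*

*Then $F''$ has at most $Cq$ zeros in $J_1\cup\dots\cup J_m$.*

*Proof.* For a zero $x\in J_i$ of $F''$, let $\varphi_x$ be the branch at $w_x=F(x)$ with value $x$. Let $R_x$ be its radius, and let $N_x$ be the number of zeros of $\varphi_x''$ in $\overline{D(w_x,R_x/2)}$. By analyticity, $\varphi_x$ is the inverse of $F|_{J_i}$ on $F(J_i)\cap D(w_x,R_x)$. So at most $N_x$ zeros $x'\in J_i$ of $F''$ satisfy $|w_{x'}-w_x|\le R_x/2$.

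In each $J_i$, repeatedly select a remaining zero $x$ with the largest $R_x$, and delete all zeros $x'\in J_i$ with $|w_{x'}-w_x|\le R_x/2$. Let $S$ be the set of all selected points. It suffices to show that $\sum_{x\in S}N_x\le Cq$.

The intervals $Q_x=(w_x-R_x/2,\,w_x)$ with $x\in S$ are pairwise disjoint. Within one $J_i$ this follows from the selection rule. In case 2 we also have $R_x\le w_x-F(c_i)$, because a branch cannot take the critical point $c_i$ as a value. Hence $Q_x\subset F(J_i)$, and these images are disjoint.

Since $\varphi_x''(w_x)=0$, the pair $(w_x,R_x)$ is crowded. By Lemma 4(a), there is $j$ such that $Q_x$ has length at least $r_j/(2K_1)$ and lies in $D(v_j,2K_1r_j)$. Each $j$ can serve at most $8K_1^2$ disjoint intervals, so $|S|\le Cq$. The points with $N_x<N_0$ thus contribute at most $Cq$.

For the remaining points, let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. Lemma 5 gives $\mathcal M\sqrt\tau\ge\frac16\sqrt{c_0N_x/R_x}$ on $Q_x$. Since $\mathcal M$ is bounded on $L^2(\mathbb R)$, Lemma 4(b) yields
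$$\sum_{x\in S,\ N_x\ge N_0}N_x\le C\int_{\mathbb R}(\mathcal M\sqrt\tau)^2\le C\int_{\mathbb R}\tau\le Cq.\qquad∎$$

## 4 Convex Envelopes of Polynomial Kolmogorov–Arnold Chains

### 4.1 The Number of Bitangents

**Theorem 7.** *Let $F$ be a real polynomial of degree at least two with $q$ distinct complex critical values. Then $B_{\mathcal I}(F)\le Cq$ for every compact interval $\mathcal I$. In particular, a chain of $L$ edges of degree at most $n$ has at most $CLn$ bitangents.*

*Proof.* Let $Z$ be the number of zeros of $F''$ in the set $E$ of Lemma 1. Apply Theorem 6 once to the components that end at critical points, and once to the remaining component, if there is one. This gives $Z\le Cq$.

List the bitangents of negative slope from left to right as $[\alpha_1,\beta_1],\dots,[\alpha_k,\beta_k]$. For $y<\beta_i$ we have
$$F(y)\ge e(y)>e(\beta_i)=F(\beta_i),$$
so $\beta_i$ is a record. Unless $\beta_i=b$, the derivative $F'(\beta_i)$ equals the slope, so $\beta_i\in E$.

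Suppose that $\beta_{i-1}$ and $\beta_i$ lie in the same component of $E$. Then $[\alpha_i,\beta_i]\subset E$ and $F'(\alpha_i)=F'(\beta_i)$. By Rolle's theorem, $F''$ vanishes in $(\alpha_i,\beta_i)$. Hence
$$k\le1+(q+1)+Z.$$
Positive slopes are handled by the substitution $x\mapsto-x$, and at most one bitangent is horizontal. The statement for chains follows from (3). ∎

**Remark 8.** Two variants follow from the same argument.

(a) If all critical values are real, then $B_{\mathcal I}(F)\le2q+5$. In particular, a chain of quadratics has at most $2L+5$ bitangents. Indeed, the inverse $\varphi$ of $F$ on a component of $E$ then continues to $\mathbb H$, and $-\varphi$ maps $\mathbb H$ into itself. The Nevanlinna representation gives $-\varphi'(w)=\gamma+\int(t-w)^{-2}d\nu(t)$ with a nonzero positive measure $\nu$, and this function is strictly convex. So $F'$ takes no value three times on the component. By the mean value theorem the component contains no bitangent, and the term $Z$ can be dropped.

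(b) The proofs so far apply unchanged to a non-affine real entire function that is a covering over the complement of $q$ points. This number is also subadditive under composition, and it is at most $2n$ for a real trigonometric polynomial of degree $n$. Chains with such edges therefore have $O(Ln)$ bitangents as well.

The spline edges of [2] admit a polynomial bound.

**Corollary 9.** *Suppose that each of the $L$ edges is continuous and piecewise polynomial, with at most $g$ pieces of degree at most $n$. Then the composition has at most $CgL^2n^2$ bitangents on any compact interval.*

*Proof.* Call the knots of an edge, and the critical points of its nonconstant pieces, its *breakpoints*. Each edge has at most $gn$ of them. Call a record *special* if the input it produces for some edge is a breakpoint of that edge. The composition $F$ is injective on records, and so is every initial subchain. Hence there are at most $M=Lgn$ special records.

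Near any other record in $(a,b)$, the function $F$ is a polynomial chain with $F'<0$. As in Lemma 1, these records form an open set. Its components end at $b$ or at special records, so there are at most $M+1$ of them. On each component, $F$ is a single polynomial chain.

If this chain is affine, the component contains at most one $\beta_i$, since the slopes of bitangents are distinct. Otherwise it contains at most $1+CLn$ of them, by Theorem 6 and Rolle's theorem. So there are at most $1+M+(M+1)(1+CLn)$ bitangents of negative slope, and we conclude as in Theorem 7. ∎

### 4.2 Tightness of the Bound

**Theorem 10.** *For all $L\ge1$ and $n\ge3$, some chain of $L$ edges of degree at most $n$ has at least $L\lfloor(n-1)/2\rfloor$ bitangents on some interval.*

*Proof.* Let $H$ be a polynomial of degree at least two with positive leading coefficient. Say that $H$ has $B$ *dents* if there are points $0<y_1<\dots<y_B$ with $H''(y_i)<0$, and slopes $s_1,\dots,s_{B-1}$, such that all minimizers of $H(x)-s_ix$ on $[0,\infty)$ lie in $(y_i,y_{i+1})$.

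Such an $H$ has at least $B$ bitangents on $[0,b]$ for any $b>y_B$. Indeed, each $y_i$ is interior to a bitangent. If $y_i$ and $y_{i+1}$ lay in the same bitangent $[\alpha,\beta]$, then $e(x)-s_ix$ would attain its minimum inside it and would be constant there. The point $\alpha<y_i$ would then minimize $H(x)-s_ix$, which is excluded.

Put $k=\lfloor(n-1)/2\rfloor$. Suppose that $H(x)\ge\kappa x^d$ on $[0,\infty)$, where $\kappa>0$ and $d\ge2$, with equality at $0=t_0<\dots<t_k$. If $H$ is convex on none of the intervals $[t_{i-1},t_i]$, then it has $k$ dents, with slopes $s_i=\kappa dt_i^{d-1}$.

Let $\Pi(y)=\prod_{i=1}^k(y-i)^2$. Choose $\Lambda$ so that $\Lambda y\Pi(y)>k^2$ at $y=\frac12,\frac32,\dots,k-\frac12$. Define
$$p_1(x)=x^2+\Lambda x\Pi(x),\qquad P(y)=\kappa y\bigl(1+\Lambda\Pi(y)\bigr),$$
where $\kappa>0$ is chosen so that $P'(0)=1$. Both polynomials have degree $2k+1\le n$. By the preceding paragraph, $p_1$ has $k$ dents, and so does $P(t^d)$ for every $d\ge2$.

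Now suppose that a chain $F$ is nonnegative on $[0,\infty)$, has leading term $\gamma x^d$, and has $B$ dents. Choose a further slope $s_B$ so large that all minimizers of $F(x)-s_Bx$ exceed $y_B$. Append one edge to form $F_M=M\,P(F/M)$, and let $M\to\infty$.

The polynomials $F_M$ converge to $F$ coefficientwise, and $F_M\ge\kappa F\ge0$ on $[0,\infty)$. Thus the minimizers of $F_M(x)-s_ix$ stay bounded and accumulate only at minimizers of $F(x)-s_ix$. The $B$ old dents persist.

Next put $\lambda=(M/\gamma)^{1/d}$. Then $F_M(\lambda t)/M$ converges coefficientwise to $P(t^d)$, with the same degree and leading coefficient. This gives $k$ new dents at positions of order $\lambda\to\infty$, and the slope $s_B$ separates them from the old ones. So $F_M$ has $B+k$ dents for large $M$. Induction starting from $p_1$ completes the proof. ∎

**Remark 11.** The restriction to width one is necessary. The Chebyshev polynomial $T_{2^L}$ is the $L$-fold iterate of $2x^2-1$. Hence $H(x)=T_{2^L}(x)+1+x^2$ is computed by a PKAN of depth $L$ and width two, with edges of degree at most two. On $[-1,1]$ we have $H\ge x^2$, with equality at $2^{L-1}$ points. None of these points is interior to a bitangent, because $x^2$ is strictly convex. Between two consecutive ones $H$ reaches a value of at least $2$, so each gap contains a bitangent. Thus $B_{[-1,1]}(H)\ge2^{L-1}-1$.

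### 4.3 Computing the Envelope

As in [1], we access the envelope through the conjugate $F^*$. We parametrize the records by height, setting
$$m(x)=\min_{[a,x]}F,\qquad X(w)=\min\{x\in\mathcal I:F(x)\le w\}\quad\text{for }m(b)\le w\le F(a).$$
The function $X$ is decreasing, and $F(X(w))=w$. For $s\le0$, the best point at a given height is the leftmost one, and heights above $F(a)$ are dominated by $x=a$. Therefore
$$F^*(s)=\max_{m(b)\le w\le F(a)}\bigl(sX(w)-w\bigr).\tag{9}$$

We approximate $X$ on intervals that shrink geometrically toward its possible singularities, as in Yomdin's analytic parametrizations [12]. By Markov's inequality, each edge is $n^2$-Lipschitz on $[-1,1]$, so $F$ has Lipschitz constant $\mathcal L=n^{2L}$.

**Algorithm 1 (Conjugate of a Chain).** The input is a chain, an interval $\mathcal I$, a slope $s\in[-\mathcal L,0]$ and a tolerance $\gamma\in(0,1/2)$.

1. Put $\delta=\gamma/(Ln)$. Approximate within $\delta$ the numbers $m(b)$ and $F(a)$, and the real parts of the critical values in the unit disc. Keep the first two approximations and those lying between them.
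2. For consecutive kept points $y<y'$ with $y'-y>4\delta$, cover $[y+2\delta,y'-2\delta]$ by $O(\log(1/\delta))$ intervals $[u-r,u+r]$ centered in it, where $8r=\min(u-y-\delta,\ y'-\delta-u)$.
3. On each interval, interpolate $X$ at $J+1$ equally spaced nodes, with $J=\lceil\log_{3/2}(\mathcal L/\gamma)\rceil$. Call the interpolant $\widetilde X$.
4. Maximize $s\widetilde X(w)-w$ on each interval. Return, within $\gamma$, the largest of these maxima and $sa-F(a)$.

**Lemma 12.** *Algorithm 1 returns $F^*(s)$ with error $O(\gamma)$, in time polynomial in the input size and $\log(1/\gamma)$.*

*Proof.* Write "poly" for a quantity polynomial in the input size and $\log(1/\gamma)$. The complex roots of an explicitly given rational polynomial can be approximated in time polynomial in its size and the number of bits requested [15]. The same therefore holds for its extrema on an interval. Propagating $[a,x]$ through the edges computes $m(x)$ to poly bits, because each edge amplifies errors by at most $n^2$.

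*Critical values.* There is $A=2^{\mathrm{poly}}\ge2$ such that $|p_k(z)|\ge|z|/A$ whenever $|z|\ge A$. Follow each critical point of each edge through the remaining edges. An orbit whose modulus exceeds $A^{L+1}$ ends outside the unit disc and can be discarded. On the disc of radius $2A^{L+1}$, every edge is $2^{\mathrm{poly}}$-Lipschitz, so poly bits suffice for the other orbits. Retaining extra endpoints is harmless. Step 1 thus produces at most $Ln+2$ points, and step 2 produces poly intervals.

*Interpolation.* Each disc $D(u,8r)$ misses $V$, and its real diameter lies in $(m(b),F(a))$. For $w$ on this diameter, $X(w)$ belongs to the open set $E$ of Lemma 1, on which $X\circ F=\mathrm{id}$. So $X$ extends to a univalent branch on the disc.

Since $|X(u+r)-X(u)|\le2$, inequality (1) gives $|X|\le C$ on $\overline{D(u,4r)}$. Cauchy's estimate then gives $|X'|\le C/r$ on $D(u,2r)$. By Hermite's remainder formula on the circle $|t-u|=4r$, the interpolation error is at most $C(2/3)^J\le C\gamma/\mathcal L$. The Lebesgue constant of the nodes is at most $2^J$, so samples with poly correct bits suffice.

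*Sampling.* Let $w$ be a node and let $0<\theta<r$. The function $m$ is monotone and $\mathcal L$-Lipschitz. Bisection with values accurate to $\theta/2$ therefore finds $x$ with $|m(x)-w|\le\theta$ in $O(\log(\mathcal L/\theta))$ steps. Since $X(m(x))\in E$, the function $m$ takes the value $m(x)$ only once, so $x=X(m(x))$. Hence $|x-X(w)|\le C\theta/r$. As $r\ge\delta/8$, we may take $\theta=2^{-\mathrm{poly}}$.

*Omitted heights.* The uncovered part of $[m(b),F(a)]$ has total length $O(Ln\delta)=O(\gamma)$. So every height can be raised by $O(\gamma)$ to a covered height or to $F(a)$. Since $sX(w)$ is nondecreasing in $w$, this lowers the objective in (9) by $O(\gamma)$. ∎

**Theorem 13.** *Under the assumptions of Section 2.1, given a chain $F$, a point $x_0\in\mathcal I$ and $\epsilon\in(0,1/2)$, one can compute an affine function $\ell$ with*
$$\ell\le F\ \text{ on }\mathcal I,\qquad \ell(x_0)\ge e_{\mathcal I}F(x_0)-\epsilon,$$
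*in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* The constants in Lemma 12 are effective. That lemma and the substitution $x\mapsto-x$ therefore evaluate $F^*(s)$ within any prescribed $\gamma$, for $|s|\le\mathcal L$. The envelope is $\mathcal L$-Lipschitz, so
$$e(x_0)=\max_{|s|\le\mathcal L}\bigl(sx_0-F^*(s)\bigr).$$
The objective is concave and $2$-Lipschitz in $s$.

We maximize it by ternary search. Each round evaluates the two trisection points and discards the outer third next to the smaller computed value. By concavity, this lowers the maximum over the remaining interval by at most $2\gamma$. After $k=O(\log(\mathcal L/\epsilon))$ rounds, the interval has length at most $\epsilon/4$.

Take any $s$ in it, let $\widetilde F^*(s)$ be the computed conjugate, and return
$$\ell(x)=sx-\widetilde F^*(s)-\gamma.$$
Then $\ell\le F$ on $\mathcal I$, and $e(x_0)-\ell(x_0)\le\epsilon/2+2(k+1)\gamma$. It remains to choose $\gamma=\epsilon/(4k+4)$. ∎

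Conjugates add over separate variables. Theorem 13 therefore also computes, in polynomial time, the convex envelope over a box of an additive model $\sum_iF_i(x_i)$ whose components are chains of arbitrary depth.

## 5 Conclusions

The size of the convex envelope of a univariate polynomial is bounded by a constant times its number of distinct critical values. For a Kolmogorov–Arnold chain this number grows only linearly with depth. The maximum number of bitangents is $\Theta(Ln)$ for $n\ge3$, and valid supporting lines can be computed to high accuracy in polynomial time. A chain inside a larger network can thus be relaxed as a single edge, with no loss from its internal compositions. At width two the number of bitangents can be exponential.

The constant in Theorem 7 comes partly from a compactness argument, and we have made it explicit only for real critical values. Algorithm 1 has not been implemented. Finding the best constant, deciding whether the spline bound can be made linear in $L$, and testing chain envelopes in spatial branch-and-bound remain for future work.
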